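# Uniformly Valid Pseudo-Empirical Likelihood Inference for Causal Effects: The Cost of Model Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-calibrated pseudo-empirical likelihood (PEL) ratio interval of Huang, Wu and Zeng for the average treatment effect uses one calibration constraint per treatment group. Its scaled $\chi^2_1$ approximation needs a correct propensity score model but allows wrong outcome models. We ask whether this protection is uniform over populations, and find that the answer depends on how the outcome models are fitted. With $d\ge3$ regressors, the interval is uniformly valid if and only if each regression is weighted by the inverse probability of its own group. For unweighted fits, and propensity scores confined to an interval of length $L>0$, the smallest uniformly valid critical value is $(1+L)d+O(\sqrt d)$. We also determine the $\sqrt d$ term, and show that both terms are the same for every weighting that is wrong in both groups. The bootstrap does not restore validity: in a simple design with fixed overlap, adding noise covariates drives the coverage of both the chi-squared and the bootstrap interval to zero.

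**MSC classifications:** Primary 62G15, 62G20; secondary 62D20.

**Keywords:** Average treatment effect, model calibration, pseudo-empirical likelihood ratio statistic, uniform validity, overlap, bootstrap method.

## 1. Introduction

Weighting estimators for observational studies are often improved by calibration, which adjusts the weights until chosen functions of the covariates are balanced. Balancing every covariate, as in Deville and Särndal (1992) or Hainmueller (2012), can take many constraints. Model calibration (Wu and Sitter, 2001) balances only the fitted values of an outcome regression. Qin and Zhang (2007) and Chan and Yam (2014) developed related estimators for missing data.

Huang, Wu and Zeng (2024), abbreviated HWZ below, combined model calibration with the pseudo-empirical likelihood (PEL) of Chen and Sitter (1999) and Wu and Rao (2006). They proved that the PEL ratio statistic for the average treatment effect (ATE) has a scaled $\chi^2_1$ limit under a correct propensity score model, and they proposed a bootstrap version. Their likelihood is weighted by inverse propensity scores, while their outcome regressions are fitted without weights.

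Their theorem concerns a fixed population, and it inverts a moment matrix that is singular when the limiting fitted values are constant. Recent theory for calibration on machine-learning predictions also assumes a nonsingular moment matrix (Lee and Kim, 2026). Cohen and Fogarty (2024) established a no-harm property for calibration on fitted values, but in randomized experiments. Van der Laan, Luedtke and Carone (2024) showed that a different calibrated estimator is typically irregular when one nuisance function is estimated inconsistently. To our knowledge, the uniform validity of the model-calibrated PEL interval has not been studied.

There is a reason to doubt it. A calibration constraint is unchanged when the fitted values are rescaled, so it does not weaken as the fitted slope approaches zero. Its direction is then determined by sampling noise, and that noise is correlated with the covariate imbalance being corrected. Moreover, selection into treatment can make a slope small within one group even though the covariates predict the outcome in the population.

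In this paper, we identify the fitting weights for which the PEL interval is uniformly valid. For all other weights we compute the first two terms of the smallest uniformly valid critical value. Apart from the level, they depend only on the number of regressors, on the overlap, and on which groups are wrongly weighted.

The drifting sequences we use come from the theory of weak identification (Staiger and Stock, 1997; Andrews and Cheng, 2012), where chi-squared bounds with extra degrees of freedom are also known (Wang and Zivot, 1998). The weighted fit that turns out to be necessary is the one Wu and Sitter (2001) used for survey data. Our contributions are its necessity, its uniform validity, and the sharp cost of departing from it.

Section 2 describes the procedures, and Section 3 derives their limits under weak outcome regressions. Section 4 contains the main results. Section 5 examines a simple design in which the bootstrap also fails, and Section 6 offers further remarks. Regularity conditions and proofs are collected in Section 7.

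## 2. Causal Inference with Model Calibration

### 2.1 Basic setting and working models

We observe $n$ independent copies of $(z,T,Y)$. Here $T$ is a binary treatment, $Y=TY_1+(1-T)Y_0$, and $T$ is independent of $(Y_1,Y_0)$ given the covariates $z$. The ATE is $\theta^0=\mu_1-\mu_0$, where $\mu_i=E(Y_i)$.

The propensity score model $\tau=P(T=1\mid z)=\operatorname{expit}(z^\top\boldsymbol\alpha)$ is **correctly specified throughout** and is fitted by maximum likelihood. Write $T_1=T$, $T_0=1-T$, $\tau_1=\tau$, $\tau_0=1-\tau$, and let $\mathcal S_i$ be the set of subjects in group $i$. Overlap is described by constants $t_1,t_0>0$ with $\tau_i\ge t_i$, that is,
$$\tau\in J=[t_1,\,1-t_0].$$

The working outcome models are $m(\gamma_i+x^\top\beta_i)$, where $x\in\mathbb R^d$ is a subvector of $z$. The known function $m$ is twice continuously differentiable with $m'>0$, which covers linear, logistic and log-linear models. The models may be wrong. They are fitted by solving
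$$\sum_{j\in\mathcal S_i}\omega_i(\hat\tau_j)\binom{1}{x_j}\{Y_j-m(\gamma_i+x_j^\top\beta_i)\}=0,\qquad i=0,1, \tag{2.1}$$
where $\omega_i$ is positive and twice continuously differentiable on $(0,1)$. HWZ use $\omega_i\equiv1$.

Put $\rho_i(\tau)=\tau_i\,\omega_i(\tau)$. We call group $i$ *matched* if $\rho_i$ is constant on $J$, so that $\omega_i\propto1/\tau_i$ there. Let $\mathcal M\subset\{0,1\}$ be the set of groups that are not matched. For unweighted fits, $\mathcal M=\{0,1\}$ unless $J$ is a single point.

### 2.2 PEL ratio confidence intervals

Let $\tilde a_{ij}\propto1/\hat\tau_{ij}$ be the inverse probability weights, normalized to sum to one over $\mathcal S_i$. Let $\hat m_{ij}$ be the fitted values. The PEL function is
$$\ell(\boldsymbol p)=\frac n2\sum_{i=0}^1\sum_{j\in\mathcal S_i}\tilde a_{ij}\log p_{ij},$$
and the constraints are
$$\sum_{j\in\mathcal S_i}p_{ij}=1,\qquad \sum_{j\in\mathcal S_i}p_{ij}\hat m_{ij}=\frac1n\sum_{j=1}^n\hat m_{ij},\qquad i=0,1, \tag{C1}$$
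$$\sum_{j\in\mathcal S_1}p_{1j}Y_j-\sum_{j\in\mathcal S_0}p_{0j}Y_j=\theta. \tag{C2}$$
The estimator $\hat\theta$ is the left side of (C2) at the maximizer of $\ell$ under (C1). The PEL ratio $r(\theta)$ is the maximum of $\ell$ under (C1) and (C2) minus its maximum under (C1).

After pooling the groups, HWZ express these constraints through four estimating functions, the last of which represents (C2). Their scaling factor is
$$\hat\delta=\frac{\Gamma^\top\hat W^{-1}\hat\Omega\hat W^{-1}\Gamma}{\Gamma^\top\hat W^{-1}\Gamma},\qquad\Gamma=(0,0,0,-1)^\top. \tag{2.2}$$
Here $\hat W$ is the second moment matrix of the four functions under the weights $\tilde a_{ij}/2$. The matrix $\hat\Omega$ is the sample covariance of the plug-in influence function of their weighted mean.

Let $\chi^2_k(\alpha)$ be the upper $\alpha$ quantile of $\chi^2_k$. The *chi-squared interval* is $\{\theta:-2r(\theta)/\hat\delta\le\chi_1^2(\alpha)\}$. The *bootstrap interval* compares $-2r(\theta)$ with the conditional upper $\alpha$ quantile of $-2r^*(\hat\theta)$. The ratio $r^*$ is computed, with all models refitted, from $n$ subjects drawn with replacement.

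### 2.3 Uniform validity

Let $\mathcal P_K$ be the class of populations that satisfy the boundedness and nondegeneracy conditions R1–R4 of Section 7.1 with constant $K$. With $R_n=-2r(\theta^0)/\hat\delta$, define
$$\operatorname{Size}(q)=\sup_K\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_K}P(R_n>q),\qquad \kappa_\alpha=\inf\{q:\operatorname{Size}(q)\le\alpha\}.$$
Thus $\kappa_\alpha$ is the smallest uniformly valid critical value. The chi-squared interval is *uniformly valid* if $\operatorname{Size}\{\chi_1^2(\alpha)\}\le\alpha$. Since $K$ stays fixed as $n$ grows, a failure cannot be due to heavy tails or vanishing variances.

## 3. The PEL Ratio under Weak Outcome Regressions

### 3.1 Strong and weak groups

Consider populations $P_n\in\mathcal P_K$ converging weakly to $P\in\mathcal P_K$. Let $(\gamma_{in},\beta_{in})\to(\gamma_i,\beta_i)$ solve the population version of (2.1). We call group $i$

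- *strong* if $\sqrt n|\beta_{in}|\to\infty$ and $\beta_{in}/|\beta_{in}|\to v_i$;
- *weak* if $\sqrt n\beta_{in}\to h_i\in\mathbb R^d$.

For $\eta=(\gamma,b,v)$ with $b\ge0$ and $|v|=1$, define
$$f_\eta(x)=v^\top x\int_0^1m'(\gamma+sb\,v^\top x)\,ds.$$
Since $m(\gamma+bv^\top x)=m(\gamma)+bf_\eta(x)$, calibrating on the fitted values is the same as calibrating on $f_{\hat\eta_i}$, where $\hat\eta_i=(\hat\gamma_i,|\hat\beta_i|,\hat\beta_i/|\hat\beta_i|)$. This function does not degenerate as $b\to0$.

Let $\mathcal U$ be the span of the components of the propensity model score $U=(T-\tau)z$. Write $\|\cdot\|$ for the $L^2(P)$ norm, $\Pi_{\mathcal U}$ for projection onto $\mathcal U$, and $\mathcal R=I-\Pi_{\mathcal U}$. For centred calibration functions $u_1(x)$ and $u_0(x)$, put $B_i=E(u_iY_i)/E(u_i^2)$, $e_i=Y_i-\mu_i-B_iu_i$, and
$$\varphi=\mathcal R\Big\{\frac{T_1e_1}{\tau_1}+B_1u_1-\frac{T_0e_0}{\tau_0}-B_0u_0\Big\},\qquad \sigma=2(\|e_1\|^2+\|e_0\|^2). \tag{3.1}$$

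### 3.2 Limiting distributions

In a weak group, the fitted slope has influence function
$$\psi_i=H_i^{-1}\big[T_i\,\omega_i(\tau)\,X_i+\Pi_{\mathcal U}\{(T-\tau)\,\tau_i\,\omega_i'(\tau)\,X_i\}\big], \tag{3.2}$$
where
$$X_i=(x-\bar x_i)\{Y_i-m(\gamma_i)\},\qquad \bar x_i=\frac{E(\rho_ix)}{E\rho_i},\qquad H_i=m'(\gamma_i)E\{\rho_i(x-\bar x_i)(x-\bar x_i)^\top\}.$$

Let $\mathbb G$ and $\mathbb G'$ be independent centred Gaussian processes on $L^2(P)$, each with covariance $\operatorname{Cov}_P$. For each weak group set
$$V_i=h_i+\mathbb G\psi_i,\qquad V_i^*=V_i+\mathbb G'\psi_i.$$
Let $\varphi_V$ and $\sigma_V$ be the quantities (3.1), computed with $V$ held fixed. For a weak group take $u_i=V_i^\top(x-Ex)$. For a strong group take $u_i=f_{\eta_i}-Ef_{\eta_i}$ with $\eta_i=(\gamma_i,|\beta_i|,v_i)$. Rearranging (3.1) gives
$$\varphi_V=\varphi^\circ+\sum_{i\text{ weak}}(-1)^i\,\frac{V_i^\top c_i}{V_i^\top\Sigma V_i}\,V_i^\top\Delta_i, \tag{3.3}$$
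where $\varphi^\circ$ does not depend on $V$, and
$$c_i=\operatorname{Cov}(x,Y_i),\qquad\Sigma=\operatorname{Var}(x),\qquad\Delta_i=\mathcal R\{(T_i/\tau_i-1)(x-Ex)\}.$$
By linearity we can define $Z=\mathbb G\varphi_V$ and $Z^*=(\mathbb G+\mathbb G')\varphi_{V^*}$.

**Theorem 1.** *Under conditions R1–R4, along any sequence as above in which each group is strong or weak,*
$$\Big(\sqrt n(\hat\theta-\theta^0),\ R_n,\ -2r(\theta^0),\ -2r^*(\hat\theta)\Big)\xrightarrow{d}\Big(Z,\ R,\ \frac{Z^2}{\sigma_V},\ \frac{(Z^*-Z)^2}{\sigma_{V^*}}\Big),$$
*where $R=Z^2/\|\varphi_V\|^2$.*

If $\varphi_V$ does not depend on $V$, then $R\sim\chi_1^2$. For a fixed population with nonzero slopes this is the result of HWZ. Otherwise the statistic is standardized as though the direction $V$ had been chosen in advance.

## 4. Uniformly Valid PEL Inference

### 4.1 The choice of fitting weights

In a weak group, $x$ and $Y_i$ are uncorrelated under the weight $\rho_i$. The random term in (3.3), however, involves their unweighted covariance $c_i$. Matching makes these two covariances the same.

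**Theorem 2.** *Let $0<\alpha<1$.*

*(i) If $\mathcal M$ is empty or $d=1$, the coverage probabilities of the chi-squared and bootstrap intervals converge to $1-\alpha$, uniformly over each $\mathcal P_K$.*

*(ii) If $|\mathcal M|(d-1)\ge2$, the chi-squared interval is not uniformly valid.*

*In particular, for $d\ge3$ it is uniformly valid if and only if both groups are matched. With unweighted fits, it is uniformly valid if and only if $d=1$ or $J$ is a single point.*

### 4.2 The smallest valid critical value

The next theorem is our main result. It measures the cost of a mismatch at any given level of overlap.

**Theorem 3.** *Fix $J$, $m$, $\omega_1$, $\omega_0$ and $0<\alpha<1/2$, and suppose $\mathcal M$ is not empty. As $d\to\infty$,*
$$\kappa_\alpha=d\sum_{i\in\mathcal M}(1-t_i)+\Phi^{-1}(1-\alpha)\Big\{2d\sum_{i\in\mathcal M}(1-t_i^2)\Big\}^{1/2}+O(\log d). \tag{4.1}$$

For unweighted fits the leading term is $(1+L)d$, where $L=1-t_1-t_0>0$ is the length of $J$. For example, $J=[0.1,0.9]$ gives
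$$\kappa_\alpha=1.8\,d+\Phi^{-1}(1-\alpha)\sqrt{3.96\,d}+O(\log d).$$

The formula is discontinuous at randomization. When $L=0$, the critical value $\chi^2_1(\alpha)$ is valid for every $d$. When $L>0$, however small, a critical value larger than $d$ is eventually needed.

The formula also does not depend on the size of the mismatch. It applies, for instance, to the weights $\omega_i=(1-\tau_i)/\tau_i^2$, which minimize the variance of augmented inverse probability weighted estimators of $\mu_i$ when the propensity score is known (Cao, Tsiatis and Davidian, 2009).

The distortion can be large for small $d$ as well.

**Proposition 1.** *For every $d$, $\kappa_\alpha\le\chi^2_{|\mathcal M|d+1}(\alpha)$. For unweighted fits and $d\ge2$,*
$$\liminf_{t_1,t_0\to0}\operatorname{Size}(q)\ge P(\chi^2_{2d-2}>q).$$

Over all levels of overlap, the worst limiting coverage of the nominal 95% interval is therefore at most 85.4% with two regressors and 57.3% with three.

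## 5. A Simple Design

The populations that attain (4.1) need large values of $K$. We now show that a distortion of the same order arises with $K$ fixed, and that the bootstrap interval can fail too.

Suppose $1\in\mathcal M$; the case $0\in\mathcal M$ is symmetric. Choose $\tau^+,\tau^-\in J$ with $\rho_1(\tau^+)\ne\rho_1(\tau^-)$. For unweighted fits any two distinct values will do. For $i\in\mathcal M$ put
$$s_i=\frac{\rho_i(\tau^+)-\rho_i(\tau^-)}{\rho_i(\tau^+)+\rho_i(\tau^-)}. \tag{5.1}$$
Let $S,w_1,\dots,w_d,\varepsilon$ be independent uniform signs, and let $\tau=\tau^\pm$ when $S=\pm1$. Take
$$x=(S+w_1,w_2,\dots,w_d)^\top,\qquad z=(1,S,x^\top)^\top,$$
$$Y_1=m(n^{-1/2}hx_1)+S-s_1-(1-s_1^2)w_1+\varepsilon,\qquad Y_0=m(x_1)+\varepsilon.$$
As in scenario "TF" of HWZ, the propensity score model contains a confounder that the outcome models omit. The covariates $x_2,\dots,x_d$ are pure noise. For $n\ge h^2$ these populations belong to $\mathcal P_K$, with $K$ independent of $d$ and $h$.

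**Theorem 4.** *In this design, let first $n\to\infty$ and then $d\to\infty$, with $h=h_d\to\infty$.*

*(i) If $h_d=o(d)$, the coverage of the chi-squared interval tends to zero.*

*(ii) If $h_d=o(\sqrt d)$, the coverage of the bootstrap interval also tends to zero.*

*(iii) If $h_d=\sqrt d$, then $|Z|/\sqrt d$ converges in probability to a positive constant.*

The failure thus covers treated-group slopes of every order strictly between $n^{-1/2}$ and $dn^{-1/2}$. Within this range the estimation error reaches the order $\sqrt{d/n}$.

## 6. Additional Remarks

The practical conclusion is to fit each outcome regression with the weights that appear in the PEL function. This adds no constraint and no tuning parameter. When the outcome models are correct, the population solution of (2.1) does not depend on $\omega_i$, so first-order efficiency is unchanged.

Our results do not contradict the pointwise theorem of HWZ, and (4.1) is not a description of typical performance. The extremal populations have nearly noiseless outcomes, a rare subgroup and a rich propensity score model. Theorem 4 shows that these features are not needed for a distortion of order $d$.

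We have assumed bounded data and a correct propensity score model, and $n$ tends to infinity before $d$. Theorem 2 leaves one case undecided, namely $d=2$ with exactly one matched group.

## 7. Appendix

### 7.1 Regularity conditions

The class $\mathcal P_K$ consists of the laws of $(z,T,Y_1,Y_0)$ with the following properties.

- **R1.** $T$ is independent of $(Y_1,Y_0)$ given $z$, and $\tau=\operatorname{expit}(z^\top\boldsymbol\alpha)\in J$ almost surely.
- **R2.** The vector $z$ has at most $d+K$ components, which include $1$ and those of $x$. These components and $Y_1,Y_0$ are bounded by $K$ in absolute value. The eigenvalues of $E(zz^\top)$ are at least $1/K$.
- **R3.** $\operatorname{Var}(Y_i\mid z)\ge1/K$ almost surely.
- **R4.** The equation $E[\rho_i\,(1,x^\top)^\top\{Y_i-m(\gamma_i+x^\top\beta_i)\}]=0$ has a solution of norm at most $K$.

The solution in R4 is unique, because it maximizes a strictly concave function. Statistics may be defined arbitrarily when a fit or a constrained maximum does not exist. At the values of $\theta$ that we use, this event has probability tending to zero.

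Conditions R1 and R2 bound $\boldsymbol\alpha$, and all four conditions are preserved by weak limits. For R3, note that it is equivalent to $E[k_1(z)\{(Y_i-k_2(z))^2-1/K\}]\ge0$ for all continuous $k_1\ge0$ and $k_2$. Hence every sequence in $\mathcal P_K$ has a subsequence to which Theorem 1 applies. By the portmanteau theorem,
$$\sup P(R>q)\le\operatorname{Size}(q)\le\sup P(R\ge q), \tag{7.1}$$
where the suprema are over all limits $R$ in Theorem 1, for all $K$.

### 7.2 Proof of Theorem 1

Let $\mathbb Q_n$ be either the empirical measure $\mathbb P_n$ or its bootstrap version $\mathbb P_n^*$. Stochastic orders refer to the joint law of the data and the resampling.

We use the following consequence of van der Vaart and Wellner (1996, Theorems 2.7.11 and 2.14.2). Let $\{k_s\}$ be bounded functions that are uniformly Lipschitz in a bounded Euclidean parameter $s$. For $0<\epsilon\le1$,
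$$E\sup_{|s-s'|\le\epsilon}\sqrt n\,|(\mathbb P_n-P_n)(k_s-k_{s'})|\le C\epsilon\sqrt{\log(2/\epsilon)},$$
with $C$ independent of $n$ and $P_n$. The same bound applies conditionally to $\mathbb P_n^*-\mathbb P_n$. Thus $\sqrt n(\mathbb Q_n-P_n)$ is bounded in probability and asymptotically equicontinuous on each such family. On finitely many bounded continuous functions, the Lindeberg theorem and its conditional version give $\sqrt n(\mathbb P_n-P_n,\mathbb P_n^*-\mathbb P_n)\to(\mathbb G,\mathbb G')$ in distribution.

*(1) The fitted models.* Each fit maximizes a concave criterion whose limit has a nonsingular Hessian, so it is consistent. Taylor expansion gives
$$\hat{\boldsymbol\alpha}-\boldsymbol\alpha_n=\{E(UU^\top)\}^{-1}(\mathbb Q_n-P_n)U+o_p(n^{-1/2})$$
and $(\hat\gamma_i,\hat\beta_i)-(\gamma_{in},\beta_{in})=O_p(n^{-1/2})$. Hence $\hat\eta_i\to\eta_i$ in probability in a strong group. In a weak group, eliminating the intercept from the linearized equation (2.1) gives
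$$\sqrt n\hat\beta_i=h_i+\sqrt n(\mathbb Q_n-P_n)\psi_i+o_p(1).$$
The projection in (3.2) is the contribution of $\hat{\boldsymbol\alpha}$. By R2 and R3, $\psi_i-E(\psi_i\mid z,T)$ has a nonsingular covariance matrix. So $V_i$ and $V_i^*$ are almost surely nonzero.

*(2) The likelihood.* In this step and the next, evaluate (3.1) under $P_n$ with $u_i=f_{\hat\eta_i}-P_nf_{\hat\eta_i}$. On compact sets of $\eta$, the function $f_\eta$ is Lipschitz in $\eta$. Its variance is bounded away from zero, because its derivative with respect to $v^\top x$ is. By R3, $\sigma$ and $\|\varphi\|$ are also bounded away from zero.

Let $\vartheta=\theta^0+O_p(n^{-1/2})$ and $\hat u_i=u_i-\mathbb Q_nu_i$. Define
$$\boldsymbol g_{1j}=\big(1,\ 2\hat u_{1j},\ 0,\ 2(Y_j-\mu_1-B_1\hat u_{1j})-\vartheta+\theta^0\big)^\top,$$
$$\boldsymbol g_{0j}=\big(-1,\ 0,\ 2\hat u_{0j},\ -2(Y_j-\mu_0-B_0\hat u_{0j})-\vartheta+\theta^0\big)^\top.$$
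Given $\sum p_{ij}/2=1$, the first three coordinates of $\sum p_{ij}\boldsymbol g_{ij}/2=0$ are equivalent to (C1). The fourth is then (C2) at $\vartheta$.

For a mean-zero function $k$ such as $u_i$ or $e_i$, expansion in $\hat{\boldsymbol\alpha}$ gives, uniformly in $\eta$,
$$\sum_{j\in\mathcal S_i}\tilde a_{ij}k_j=\mathbb Q_n\mathcal R(T_ik/\tau_i)+o_p(n^{-1/2}).$$
Therefore $\bar{\boldsymbol g}=\sum\tilde a_{ij}\boldsymbol g_{ij}/2$ is $O_p(n^{-1/2})$, with last coordinate
$$\bar g_4=\mathbb Q_n\varphi-(\vartheta-\theta^0)+o_p(n^{-1/2}).$$
Since $e_i$ is orthogonal to $1$ and $u_i$, the weighted second moment matrix is
$$\hat W=\operatorname{diag}(1,\,2\|u_1\|^2,\,2\|u_0\|^2,\,\sigma)+o_p(1). \tag{7.2}$$

The $\boldsymbol g_{ij}$ are bounded, so the concave dual criterion satisfies
$$\tfrac12\sum\tilde a_{ij}\log(1+\boldsymbol\lambda^\top\boldsymbol g_{ij})=\boldsymbol\lambda^\top\bar{\boldsymbol g}-\tfrac12\boldsymbol\lambda^\top\hat W\boldsymbol\lambda+O(|\boldsymbol\lambda|^3).$$
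With probability tending to one it has an interior maximizer $\hat{\boldsymbol\lambda}=\hat W^{-1}\bar{\boldsymbol g}+O_p(n^{-1})$. The constrained maximizer of $\ell$ is then $p_{ij}=\tilde a_{ij}/(1+\hat{\boldsymbol\lambda}^\top\boldsymbol g_{ij})$.

Apply this once with three coordinates and once with four. By (7.2), the mean of the fourth coordinate under the three-constraint solution is $\bar g_4+o_p(n^{-1/2})$, and this mean equals $\hat\theta-\vartheta$. The two dual maxima differ by $\bar g_4^2/(2\sigma)+o_p(n^{-1})$. Thus
$$\hat\theta-\theta^0=\mathbb Q_n\varphi+o_p(n^{-1/2}),\qquad -2r(\vartheta)=n(\hat\theta-\vartheta)^2/\sigma+o_p(1). \tag{7.3}$$

*(3) The scaling factor.* Our $\boldsymbol g_{ij}$ is obtained from that of HWZ by an invertible linear map that fixes $\Gamma$. Such a map leaves (2.2) unchanged. In our coordinates the plug-in influence function is bounded, and its last coordinate differs from $\varphi$ by $o_p(1)$ uniformly over subjects. By (7.2), $\hat\delta=\|\varphi\|^2/\sigma+o_p(1)$.

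*(4) The limit.* By equicontinuity, in $\sqrt n(\mathbb Q_n-P_n)\varphi$ we may replace every parameter by its limit, except for the directions $\hat\beta_i/|\hat\beta_i|$ of the weak groups. This gives (3.3) with $\sqrt n\hat\beta_i$ in place of $V_i$, and (3.3) is continuous away from $V_i=0$. Use (7.3) with $\vartheta=\theta^0$ for the original sample and with $\vartheta=\hat\theta$ for the bootstrap sample. The continuous mapping theorem completes the proof. ∎

### 7.3 Least favourable populations

Suppose $\mathcal M\ne\emptyset$ and $d\ge2$. For $i\in\mathcal M$ and $2\le l\le d$, let $\xi_{il}$ and $N_{il}$ be independent standard normal variables, and put
$$D_{il}=\sqrt{1-t_i}\,\xi_{il}+\sqrt{t_i}\,N_{il}.$$

**Lemma 1.** *For any constants $\nu_i>0$ and any $q$, we have $\operatorname{Size}(q)\ge P(R_\nu>q)$, where*
$$R_\nu=\frac{\big(\sum_{i,l}\nu_i\xi_{il}D_{il}\big)^2}{\sum_{i,l}\nu_i^2\xi_{il}^2}.$$

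*Proof.* By (7.1), it suffices to obtain $R_\nu$ as a weak limit of variables $R$ from Theorem 1. We use a population with ten cells and two small parameters, $\pi$ and $\epsilon$.

*(1) Four main cells.* Choose $\tau^+,\tau^-\in J$ at which every $\rho_i$, $i\in\mathcal M$, takes different values. Such a pair exists. Indeed, if a pair separates $\rho_1$ but not $\rho_0$, take a third point with a different value of $\rho_0$; together with one member of the pair, it separates both.

Define $s_i\neq0$ by (5.1) for $i\in\mathcal M$, and put $s_i=1$ otherwise. The main cells are indexed by $(S,w_1)\in\{\pm1\}^2$, and each has probability $(1-\pi)/4$. On them let $\tau=\tau^\pm$ according to the sign of $S$, and set
$$x=(S+w_1,0,\dots,0)^\top,\qquad y=S+w_1\{(s_1+s_0)S-1-s_1s_0\}.$$
If $S$ is reweighted to have mean $s$, then $y$ has mean $s$ and
$$\operatorname{Cov}(x_1,y)=-(s-s_1)(s-s_0). \tag{7.4}$$
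For $i\in\mathcal M$, the weight $\rho_i$ gives $s=s_i$ and the covariance vanishes. Without weights it equals $c=-s_1s_0\ne0$.

*(2) Six rare cells.* Each has probability $\pi/6$. On them let $x_1=0$ and $x_l=\pi^{-1/2}w_l$ for $l\ge2$, where the $w_l$ are independent uniform signs. Split these cells into triples $A_1$ and $A_0$. On $A_i$, give $\tau$ three distinct values in $J$ with $\tau_i\le t_i+\epsilon$. This is possible because $\mathcal M\ne\emptyset$ implies that $J$ is not a point.

For functions on the rare cells, define $\langle k,k'\rangle=\frac16\sum\tau(1-\tau)kk'$. The functions $1$, $1/\tau_1$ and $1/\tau_0$ are linearly independent on each triple. Hence there is a unit vector $k_i$, supported on $A_i$, with
$$\langle k_i,1\rangle=\langle k_i,1/\tau_{1-i}\rangle=0,\qquad a_i:=\langle k_i,1/\tau_i\rangle\ne0.$$

Consider the space spanned by the ten cell indicators and the functions $x_lk$, where $l\ge2$ and $k\perp k_1,k_0$. It contains $1$ and the components of $x$. Extend these to a basis $z$. The logistic model in $z$ is correct, since $\tau$ is a function of the cell. Direct projection gives
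$$\Delta_{i1}=0,\qquad\Delta_{il}=a_i\phi_{il},\qquad \phi_{il}:=(T_i-\tau_i)x_lk_i\quad(l\ge2). \tag{7.5}$$
The $\phi_{il}$ are orthonormal and orthogonal to $\mathcal U$.

*(3) Outcomes.* Let $y_i=y-s_i$ on the main cells and $y_i=k_i$ on the rare cells. Let $\varepsilon$ be a further independent sign.

For $i\in\mathcal M$, let $\zeta_i$ be the residual of $y_i$ from its $\rho_i$-weighted population regression on $(1,x_1)$. By (7.4), $\zeta_i=y_i+O(\pi)$. Put
$$Y_i=m(n^{-1/2}h_i^\top x)+\zeta_i+\pi\varepsilon.$$
The solution in R4 is exactly $(0,n^{-1/2}h_i)$, so the group is weak.

For $i\notin\mathcal M$, put $Y_i=m(0)+y_i+\pi\varepsilon$. To ensure R4 for this group, multiply all of the $y_i$, $\zeta_i$, $h_i$ and $\pi\varepsilon$ by a sufficiently small common factor. By the inverse function theorem and sign symmetry, the equation in R4 then has a solution whose slope involves only $x_1$. This group is either strong, with $u_i$ a function of the cell, or weak with $c_i=0$. The common factor cancels from $R$, so we suppress it.

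For fixed values of the parameters, R1–R4 hold with some finite $K$.

*(4) Three successive limits.* Since $\mathcal U$ contains $(T-\tau)$ times every function of the cell,
$$\varphi^\circ=E(Y_1-Y_0\mid z)-\theta^0+\pi\varepsilon(T_1/\tau_1-T_0/\tau_0).$$
The conditional effect is constant up to $O(\pi)$ on the main cells and bounded on the rare cells. Hence $\|\varphi^\circ\|=O(\sqrt\pi)$.

First let $\pi\to0$. With $\mathbf e=(1,0,\dots,0)^\top$, we have $c_i\to c\,\mathbf e$ and $\Sigma\to\operatorname{diag}(2,1,\dots,1)$. The joint covariance matrix of the $\psi_i$ and $\phi_{il}$ converges. For $l\ge2$, up to an error tending to zero in $L^2$, $\psi_{il}$ is a positive multiple of
$$T_i\,\omega_i\,x_lk_i+\Pi_{\mathcal U}\{(T-\tau)\,\tau_i\,\omega_i'\,x_lk_i\}. \tag{7.6}$$
Let $b_i$ be the limit of $\|\psi_{il}\|$, which is the same for all $l\ge2$. It is positive because (7.6) has a nonzero conditional mean given $z$. Write $\xi_{il}=\mathbb G\psi_{il}/b_i$ and $D_{il}=\mathbb G\phi_{il}$.

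Second, take $h_i=(-1)^iha_ib_i\nu_i^{-1}\mathbf e$ and let $h\to\infty$. By (3.3) and (7.5),
$$h\varphi_V\to\frac c2\sum_{i,l}\nu_i\xi_{il}\phi_{il}.$$
So $R$ converges to the ratio that defines $R_\nu$.

Third, let $\epsilon\to0$, which gives the $\xi_{il}$ and $D_{il}$ their stated law. The functions $\omega_i$ and $\tau_i\omega_i'$ become constant on $A_i$. Since $\phi_{il}\perp\mathcal U$, the projection in (7.6) tends to zero. Therefore
$$\|\psi_{il}/b_i-\sqrt{1-t_i}\,T_ix_lk_i\|\to0.$$
In the limit the pairs $(\xi_{il},D_{il})$ are independent, with unit variances and correlation $\sqrt{1-t_i}$. ∎

### 7.4 Proofs of Theorem 2 and Proposition 1

*Theorem 2(i).* In a weak group, the limiting equation in R4 says that the $\rho_i$-weighted covariance of $x$ and $Y_i$ is zero. If the group is matched, this means $c_i=0$. If $d=1$, then $V_i$ cancels from (3.3). In either case $\varphi_V=\varphi$ and $\sigma_V=\sigma$ are nonrandom, so $R\sim\chi^2_1$.

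By (7.3),
$$-2r^*(\hat\theta)=n\{(\mathbb P_n^*-\mathbb P_n)\varphi\}^2/\sigma+o_p(1).$$
The conditional Lindeberg theorem shows that the bootstrap quantile converges in probability to $\chi_1^2(\alpha)\|\varphi\|^2/\sigma$. Both coverages therefore tend to $1-\alpha$ along every sequence in Theorem 1. The subsequence argument of Section 7.1 makes the convergence uniform.

*Theorem 2(ii).* Take $\nu_i=(1-t_i)^{-1/2}$ in Lemma 1. Then
$$R_\nu=\big(b|\xi|+\sqrt{1-b^2}\,N\big)^2,\qquad b^2=\frac{|\xi|^2}{\sum_{i,l}\xi_{il}^2/(1-t_i)}\in(0,1),$$
where $N$ is standard normal and independent of $\xi$. The variable $b$ depends only on the direction of $\xi$, so it is independent of $|\xi|$.

For $q>0$, the probability $P\{(bs+\sqrt{1-b^2}N)^2>q\mid b\}$ is strictly increasing in $s\ge0$. Its average over $s^2\sim\chi_1^2$ is $P(\chi_1^2>q)$. Here $|\xi|^2$ is chi-squared with $|\mathcal M|(d-1)\ge2$ degrees of freedom, so $P(R_\nu>q)>P(\chi_1^2>q)$. ∎

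*Proposition 1.* Matched weak groups have $c_i=0$. By (3.3), $\varphi_V$ therefore lies in a fixed space of dimension at most $|\mathcal M|d+1$. The Cauchy–Schwarz argument of Scheffé (1953) gives the first claim. For the second, take $\nu_i=1$ in Lemma 1. As $t_1,t_0\to0$, we have $R_\nu\to|\xi|^2\sim\chi^2_{2d-2}$. ∎

### 7.5 Proof of Theorem 3

Write $\Lambda_1=\sum_{i\in\mathcal M}(1-t_i)$, $\Lambda_2=2\sum_{i\in\mathcal M}(1-t_i^2)$ and $y_\alpha=\Phi^{-1}(1-\alpha)>0$.

For $\lambda_k\in[0,1]$ and independent standard normal variables $\xi_k,N_k$, define
$$\Upsilon=\sum_k\Big\{\lambda_k\xi_k^2+2\sqrt{\lambda_k(1-\lambda_k)}\,\xi_kN_k\Big\}.$$
Its mean is $\sum\lambda_k$. Its variance is $v^2=\sum F(\lambda_k)$, where $F(\lambda)=4\lambda-2\lambda^2$ and $F(1-t)=2(1-t^2)$. The third absolute central moment of the $k$th term is at most $CF(\lambda_k)$, for an absolute constant $C$. When $v>0$, the Berry–Esseen theorem gives
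$$\sup_y|P(\Upsilon\le E\Upsilon+vy)-\Phi(y)|\le C/v. \tag{7.7}$$

*(1) The lower bound.* Take $\nu_i=\sqrt{1-t_i}$ in Lemma 1. Then $R_\nu=(Q+Q_1)^2/Q\ge Q+2Q_1$, where
$$Q=\sum(1-t_i)\xi_{il}^2,\qquad Q_1=\sum\sqrt{t_i(1-t_i)}\,\xi_{il}N_{il}.$$
The variable $Q+2Q_1$ has the form $\Upsilon$, with mean $\Lambda_1(d-1)$ and variance $\Lambda_2(d-1)$. By (7.7), for large $d$,
$$\operatorname{Size}\big(\Lambda_1d+y_\alpha\sqrt{\Lambda_2d}-\log d\big)>\alpha.$$

*(2) A bound for an arbitrary limit.* Take any limit $R$ in Theorem 1. Let $\mathcal W\subset\mathcal M$ be the set of weak groups that are not matched. Only the $V_i$ with $i\in\mathcal W$ enter (3.3). If $\mathcal W$ is empty then $R\sim\chi_1^2$, so suppose it is not. Define
$$\mathcal T=\{(T-\tau)k(z):k\in L^2\},\qquad\mathcal E=\mathcal T+\mathbb R\varphi^\circ.$$
Then $\mathcal U\subset\mathcal E$, $\varphi_V\in\mathcal E$ and $\varphi_V\perp\mathcal U$.

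Let $\mathcal F$ be the span of the components of $T_i\omega_iX_i$, $i\in\mathcal W$. By R2 and R3, it has dimension $|\mathcal W|d$ and contains no nonzero function of $(z,T)$. So $\mathcal R$ is injective on $\mathcal F$.

Let $\Pi$ be the projection onto $\mathcal{RF}$. Let $\lambda_k$ be the eigenvalues of $\Pi\,\Pi_{\mathcal E}$ on $\mathcal{RF}$, with orthonormal eigenvectors $f_k$. Put $\xi_k=\mathbb Gf_k$ and $\Xi=\Pi_{\mathcal E}\sum\xi_kf_k$. Then
$$Q:=\|\Xi\|^2=\sum\lambda_k\xi_k^2,\qquad Q':=\|(I-\Pi)\Xi\|^2=\sum\lambda_k(1-\lambda_k)\xi_k^2.$$

By (3.2), $\varphi_V$ is determined by $(\xi,\mathbb GU)$. Let $u=\pm\varphi_V/\|\varphi_V\|$, with the sign chosen so that the $L^2(P)$ inner product $\langle\Xi,u\rangle$ is nonnegative. Since $u\in\mathcal E$ and $u\perp\mathcal U$,
$$\mathbb Gu=\langle\Xi,u\rangle+sN,\qquad s=\|(I-\Pi)u\|,$$
where $N$ is standard normal and independent of $(\xi,\mathbb GU)$.

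If $Q>0$, put $u_*=\Xi/\sqrt Q$, $b=\langle u,u_*\rangle\in[0,1]$ and $s_*=\sqrt{Q'/Q}\le1$. The triangle inequality gives $|s-bs_*|\le\|u-bu_*\|=\sqrt{1-b^2}$. Write
$$\mathbb Gu=b(\sqrt Q+s_*N)+(s-bs_*)N$$
and apply the Cauchy–Schwarz inequality. This yields
$$R=(\mathbb Gu)^2\le(\sqrt Q+s_*N)^2+N^2\le Q+2\sqrt{Q'}N+2N^2. \tag{7.8}$$
The final bound also holds when $Q=0$. Conditioning on $\xi$ shows that $Q+2\sqrt{Q'}N$ has the law of $\Upsilon$.

*(3) The role of overlap.* For $f\in\mathcal F$ we have $(I-\Pi_{\mathcal E})\mathcal Rf=(I-\Pi_{\mathcal E})f$ and $\|\mathcal Rf\|\le\|f\|$. Hence, for $f\ne0$,
$$\frac{\|\Pi_{\mathcal E}\mathcal Rf\|^2}{\|\mathcal Rf\|^2}\le\frac{\|\Pi_{\mathcal E}f\|^2}{\|f\|^2}.$$
Let $M$ be the compression of $\Pi_{\mathcal E}$ to $\mathcal F$. By the Courant–Fischer theorem, the ordered $\lambda_k$ are at most the ordered eigenvalues of $M$.

Choose an orthonormal basis of $\mathcal F$ that has, for each $i\in\mathcal W$, $d$ elements vanishing outside $\{T_i=1\}$. For such an element $f$,
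$$\Pi_{\mathcal T}f=(T_i-\tau_i)E(f\mid z,T_i=1),$$
and Jensen's inequality gives
$$\|\Pi_{\mathcal T}f\|^2\le E\{(1-\tau_i)\,\tau_i\,E(f^2\mid z,T_i=1)\}\le1-t_i.$$
The operator $\Pi_{\mathcal E}-\Pi_{\mathcal T}$ is a projection of rank at most one. So the diagonal entries satisfy $M_{kk}\le1-t_i+\epsilon_k$, where $\epsilon_k\ge0$ and $\sum\epsilon_k\le1$.

The function $F$ is increasing and 4-Lipschitz on $[0,1]$, and $\operatorname{tr}M^2\ge\sum M_{kk}^2$. Consequently
$$E\Upsilon\le\operatorname{tr}M\le\Lambda_1d+1,\qquad v^2\le\operatorname{tr}F(M)\le\sum_kF(M_{kk})\le\Lambda_2d+4=:\bar v^2.$$

*(4) The upper bound.* Let $q=\Lambda_1d+1+y_\alpha\bar v+3\log d$. By (7.8) and the bound $P(N^2>\log d)\le d^{-1/2}$,
$$P(R\ge q)\le P(\Upsilon-E\Upsilon\ge y_\alpha\bar v+\log d)+d^{-1/2}.$$
If $v^2\le\alpha y_\alpha^2\bar v^2/2$, Chebyshev's inequality bounds the first term by $\alpha/2$. Otherwise $v$ is of order $\sqrt d$, and (7.7) bounds that term by
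$$1-\Phi\big(y_\alpha+\bar v^{-1}\log d\big)+O(d^{-1/2}).$$
In both cases $P(R\ge q)\le\alpha$ for all large $d$, uniformly over the limits $R$. By (7.1), $\kappa_\alpha\le q$. Together with step (1), this proves (4.1). ∎

### 7.6 Proof of Theorem 4

Under the weight $\rho_1$, the variable $S$ has mean $s_1$ and variance $1-s_1^2$. Hence $S-s_1-(1-s_1^2)w_1+\varepsilon$ is orthogonal to $(1,x)$ under this weight, and the treated group is weak with $h_1=h\mathbf e$. The control group is strong with $e_0=\varepsilon$. Also $c_1=s_1^2\mathbf e$ and $\Sigma=\operatorname{diag}(2,1,\dots,1)$.

Since $1\le\|e_1\|^2\le3$, we have $4\le\sigma_V\le8$. By (3.1), $\|\varphi_V\|$ and $\|\varphi^\circ\|$ are bounded uniformly in $V$ and $d$.

For $l\ge2$,
$$\Delta_{1l}=w_l(T-\tau)(1/\tau-a),\qquad a=\frac{E(1-\tau)}{E\{\tau(1-\tau)\}}.$$
The pairs $(\mathbb G\psi_{1l},\mathbb G\Delta_{1l})$, $l\ge2$, are independent and identically distributed. Neither their law nor that of the pair with $l=1$ depends on $d$.

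Put $v=E\psi_{12}^2>0$ and $b=E(\psi_{12}\Delta_{12})$. Since $\Delta_{12}\perp\mathcal U$, the number $b$ is a positive multiple of
$$E\{\rho_1(1-\tau)(S-s_1)(1/\tau-a)\}.$$
Now $|s_1|<1$, and $a$ lies strictly between $1/\tau^+$ and $1/\tau^-$. So each of the last two factors changes sign with $S$, their product has a constant sign, and $b\ne0$.

Let $h\to\infty$ with $h=o(d)$. By the law of large numbers, up to factors $1+o_p(1)$,
$$V_1^\top c_1=s_1^2h,\qquad V_1^\top\Sigma V_1=2h^2+vd,\qquad V_1^\top\mathbb G\Delta_1=bd.$$
For $V_1^*$ and $\mathbb G+\mathbb G'$, the constants $v$ and $b$ are doubled. Since $hd/(2h^2+vd)\to\infty$, formula (3.3) gives
$$Z=-\frac{s_1^2b\,hd}{2h^2+vd}\{1+o_p(1)\},\qquad \frac{Z^*-Z}{Z}=\frac{h^2}{h^2+vd}+o_p(1).$$
The first relation proves (i) and (iii).

If the bootstrap interval covers $\theta^0$, then the conditional probability of $\{-2r^*(\hat\theta)\ge-2r(\theta^0)\}$ given the data is at least $\alpha$. By Markov's inequality and Theorem 1, the upper limit of its coverage as $n\to\infty$ is at most
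$$\alpha^{-1}P\{(Z^*-Z)^2/\sigma_{V^*}\ge Z^2/\sigma_V\}\le\alpha^{-1}P\{(Z^*-Z)^2\ge Z^2/2\}.$$
This tends to zero when $h=o(\sqrt d)$, which proves (ii). ∎
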